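# THE SIZE OF THE EFFICIENT FRONTIER IN HIGHWAY CONSTRUCTION

Claude

*Autonomous unpublished manuscript*

*Summary.* We count the edges of the efficient frontier in the highway model of Neralić and Zlobec. There a road with bounded slope and curvature is fitted to a terrain in the $l_1$ and $l_\infty$ norms simultaneously. For $N$ unit intervals and integer data bounded by a fixed, sufficiently large constant, the worst-case number of edges is $\exp(N^{1/2+o(1)})$. Exponentially many edges also occur, but for integer data they require exponentially large entries. Without the curvature constraints the exact maximum is $N-3$, for $N\ge4$.

*Keywords:* multi-objective program, efficient frontier, properly efficient solution, parametric linear program, $l_1$ norm, $l_\infty$ norm

*AMS classification:* 90C29, 90C31, 41A28

## 1. Introduction

Neralić and Zlobec [11] illustrated their study of functions with locally flat surfaces by a highway model with two objectives: the total earthwork and the largest deviation of the road from the terrain. In the discretized model every efficient road is properly efficient, so it minimizes a positively weighted sum of the objectives. We ask how many different weights are needed to obtain all efficient roads, that is, how many edges the efficient frontier can have.

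Let $K(N,H)$ be the largest number of edges for $N$ intervals and integer data of absolute value at most $H$. We prove that, when $N$ and $H$ exceed absolute constants,

$$\min\{2^{\kappa_1N},\,H^{\kappa_1}2^{\kappa_1\sqrt N}\}\le K(N,H)\le\min\{2^{7N},\,H\,N^{\kappa_2\sqrt N}\}\tag{1.1}$$

with absolute constants $\kappa_1,\kappa_2>0$. For bounded data the growth is thus neither polynomial nor exponential. The exponents in the two bounds differ by a factor of order $\log N$, which we do not remove.

Exponentially many breakpoints in parametric linear programming go back to Murty [9]. Superpolynomial examples are also known for network flows [2] and for the lasso [8]. Those constructions design the matrix or the network, whereas here the matrix and the costs are fixed by $N$. On the other side, the familiar pseudo-polynomial bound for network problems rests on integral vertices, which the highway model lacks. Small coefficients and a banded matrix do not by themselves give a subexponential bound. Indeed, the Klee–Minty cube has a planar projection with exponentially many vertices [4], and evaluating that projection by Horner's rule gives a banded system with bounded integer data. For the $l_\infty$ objective alone, under slope and curvature constraints, a near-linear-time approximation algorithm is given in [3]. We know of no earlier superpolynomial lower bound or subexponential upper bound for the highway frontier.

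Two ideas are borrowed. Doubling by a tent map is in the spirit of the Klee–Minty cube, and it appears in dynamic linear programming in [12]. The halving recursion in Lemma 4.1 follows Nelson [10] and Gusfield [6].

Section 2 states the model and settles the case without curvature constraints. The lower bounds are proved in Section 3. Section 4 studies a single stretch of the road, and Section 5 deduces the upper bound. Consequences for proper efficiency are given in Section 6.

## 2. The efficient frontier

Write $\Delta^2x_i=x_{i-1}-2x_i+x_{i+1}$. The *data* are the terrain heights $c_1,\dots,c_{N-1}$, the end heights $\alpha,\beta$, and the bounds $\beta_1,\beta_2>0$. The program is

$$\text{(HP)}\qquad\begin{aligned}\operatorname{Min}\ &\Big\{\Phi^1(x)=\sum_{0<i<N}|x_i-c_i|,\quad \Phi^2(x)=\max_{0<i<N}|x_i-c_i|\Big\}\\ \text{s.t. }\ &|x_i-x_{i-1}|\le\beta_1,\quad 0<i\le N,\\ &|\Delta^2x_i|\le\beta_2,\quad 0<i<N,\\ &x_0=\alpha,\quad x_N=\beta.\end{aligned}$$

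This is the model of [11, Example 6.1], with all $N$ slopes bounded and the deviations measured at the interior nodes. We assume that its feasible set $F$ is nonempty, and put

$$V(\rho)=\min\{\Phi^1(x):x\in F,\ \Phi^2(x)\le\rho\}.$$

This function is convex, piecewise affine and nonincreasing on a half-line. Its graph, up to its first minimizer, is the efficient frontier.

**2.1. Definition.** An *edge* of (HP) is a maximal nondegenerate interval on which $V$ is affine with a negative slope $-\lambda$. The number $\lambda$ is the *rate* of the edge.

An efficient road over an interior point of an edge minimizes $w_1\Phi^1+w_2\Phi^2$, with $w_1,w_2>0$, only if $w_2/w_1$ is the rate. Hence every edge needs its own weights. If there is an edge, these weights together produce all efficient roads.

For $0\le a<b\le N$, let $P_{ab}$ be the polyhedron in the variables $x_a,\dots,x_b$, $t_{a+1},\dots,t_{b-1}$, $\rho$ given by

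$$|x_i-c_i|\le t_i\le\rho,\quad|\Delta^2x_i|\le\beta_2\quad(a<i<b),\qquad|x_i-x_{i-1}|\le\beta_1\quad(a<i\le b).$$

If $\ell=b-a\ge2$, it contains no line and is defined by at most $7\ell$ inequalities in $2\ell+1$ variables. The rows have Euclidean norm at most $\sqrt6$, so all minors are at most $6^{\ell+1}$ in absolute value. Cramer's rule gives the following fact.

**(C)** *Let the data be integers and treat some variables as parameters. Each basic solution is an affine function of the parameters. Its coefficients have a common denominator at most $6^{\ell+1}$, and its partial derivatives are at most $6^{\ell+1}$ in absolute value.*

There are finitely many bases. So an affine function that is given by some basis at each point of an open set is given by one basis identically.

**2.2. Lemma.** *The program (HP) has at most $2^{7N}$ edges. For integer data, every edge has length at least $6^{-2N-2}$ and a rate between $6^{-N-1}$ and $N6^{N+1}$.*

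*Proof.* Fix $x_0=\alpha$ and $x_N=\beta$ in $P_{0N}$. Each vertex of the epigraph of $V$ is the image of a vertex of this polyhedron under $(\rho,\sum t_i)$. On each edge, $V=\sum t_i$ for a basic solution with parameter $\rho$. Now count the vertices and use (C). □

**2.3. Theorem.** *Let $N\ge4$, let the data be real, and omit the curvature constraints. Then every rate belongs to $\{1,\dots,N-3\}$.*

*Proof.* Fix $\rho>0$. Choose an optimal $x$ that is a vertex of the polytope obtained by also prescribing the weak signs of all $x_i-c_i$. Group the nodes into maximal strings joined by active slope constraints. Each string contains $0$, $N$, or a node with $x_i-c_i\in\{0,\pm\rho\}$, for otherwise it could be moved both up and down.

Solving from one such node in each string gives $x_i=e_i+\varepsilon_i\rho$, where $\varepsilon_i\in\{0,\pm1\}$ and $e_i$ lies in a finite set independent of $\rho$. Thus $V(\rho)$ is the value of one of finitely many affine functions $\sum\pm(e_i+\varepsilon_i\rho-c_i)$. If some $\varepsilon_i\ne0$, one summand is $\rho$ itself. So each slope is an integer not less than $1-(N-2)$. □

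**2.4. Example.** All these rates can occur together. Take $\beta_1=N$, $\alpha=0$, $c_1=2N$, $c_i=-(N-1)(i-1)$ for $i\ge2$, and $\beta=c_{N-1}$. The slope constraints give $x_1\le N$ and $x_i-c_i\ge x_1-i+1$ for $2\le i<N$. Hence, for $2\le y\le N$,

$$V(2N-y)=2N-y+\sum_{j=1}^{N-2}(y-j)_+ .$$

The minimum is attained at $x_1=y$, $x_i=c_i+(y-i+1)_+$. The rates are $1,\dots,N-3$.

## 3. Terrains with many edges

A stretch of road with active curvature constraints moves like a rigid lever. We assemble such levers, working first with the displacement $u$ from a reference road.

An *element* of length $\ell$ has variables $u_0,\dots,u_\ell$, a cost $\sum_{i<\ell}\varphi_i(u_i)$, and constraints $s_i\Delta^2u_i\ge0$ for $0<i<\ell$, with *signs* $s_i=\pm1$. Each $\varphi_i(u_i)$ is $u_i$, $-u_i$ or $|u_i-e|$, where $e$ is a constant *shift*.

A *chain* is a sequence of elements in which the last node of each is the first node of the next, and the final variable is fixed at $0$. Its *value* $G(y)$ is the least total cost when its first variable equals $y$.

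The simplest chain $\mathsf Z$ has length $2$, cost $u_0-u_1$ and sign $+$. Its value is $y/2$, attained at $(y,y/2,0)$. We build longer chains by prefixing the following elements. Here $f(y)=\max\{y/2,-y/4\}$.

| Element | Cost | Signs | $J$ | New value |
|---|---|---|---|---|
| $\mathsf A$ | $u_0+\lvert u_1\rvert-u_2$ | $++$ | $[\frac12,1]$ | $2y+G(-2y)$ |
| $\mathsf B$ | $u_0-u_1+\lvert u_2\rvert$ | $++$ | $[0,1]$ | $y/2+G(-y/2)$ |
| $\mathsf S_e$ | $u_0+\lvert u_1-e\rvert$ | $+$ | $[0,\frac12]$ | $y+G(2e-y)$ |
| $\mathsf E$ | $u_0-u_1-u_2+\lvert u_3\rvert$ | $+++$ | $[0,1]$ | $G(-y/3)$ |
| $\mathsf R'$ | $u_0-u_1+\lvert u_2\rvert+u_3$ | $++-$ | $[-\frac12,0]$ | $G(-y)$ |
| $\mathsf R''$ | $u_0-u_1+\lvert u_2\rvert+u_3$ | $+--$ | $[-1,-\frac12]$ | $G(-y)$ |
| $\mathsf T$ | $u_0+\lvert u_1\rvert+u_2-u_3+\lvert u_4\rvert$ | $++++$ | $[0,1]$ | $y/2+G(f(y))$ |

**3.1. Lemma.** *Let a chain have a finite value $G$ with all slopes in $J$. Then prefixing the element gives the value in the last column.*

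*Proof.* Consider the following points $u$ and multipliers $m_1,\dots,m_{\ell-1}$, where $p\in\partial G(u_\ell)$ and $m_0=m_\ell=0$.

| Element | $u$ | $m$ | $\Delta^2m$ |
|---|---|---|---|
| $\mathsf A$ | $y(1,0,-1,-2)$ | $(2p-1,\,p)$ | $(2-3p,\,-1)$ |
| $\mathsf B$ | $\frac y2(2,1,0,-1)$ | $(\frac{1+p}2,\,p)$ | $(-1,\,\frac{1-3p}2)$ |
| $\mathsf S_e$ | $(y,e,2e-y)$ | $(p)$ | $(-2p)$ |
| $\mathsf E$ | $\frac y3(3,2,1,0,-1)$ | $(1+\frac p3,\,1+\frac{2p}3,\,p)$ | $(-1,-1,\,1-\frac{4p}3)$ |
| $\mathsf R',\mathsf R''$ | $\frac y2(2,1,0,-1,-2)$ | $(1+p,\,1+2p,\,p)$ | $(-1,\,-1-2p,\,1)$ |
| $\mathsf T$, $y\ge0$ | $\frac y2(2,0,-2,-1,0,1)$ | $(\frac{1-p}2,\,0,\,\frac{1+p}2,\,p)$ | $(p-1,\,1,-1,\,\frac{1-3p}2)$ |
| $\mathsf T$, $y\le0$ | $\frac y4(4,3,2,1,0,-1)$ | $(\frac{2+p}4,\,\frac p2,\,\frac{2+3p}4,\,p)$ | $(-1,\,1,-1,\,\frac{2-5p}4)$ |

In each row $u$ is feasible, $s_im_i\ge0$, $m_i\Delta^2u_i=0$ and $\Delta^2m_i\in\partial\varphi_i(u_i)$. Let $u'$ be feasible with $u'_0=y$. Its cost, including $G(u'_\ell)$, exceeds that of $u$ by at least

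$$\sum_{0<i<\ell}(\Delta^2m_i)(u'_i-u_i)+p(u'_\ell-u_\ell)=\sum_{0<i<\ell}m_i\Delta^2u'_i\ge0.$$

So $u$ is optimal, and substitution gives the value. □

To *reflect* a chain is to replace $u$ by $-u$ in all its costs and constraints. This reverses all signs and gives the value $G(-y)$. If the slopes of $G$ all lie in $[0,\frac12]$, or all lie in $[\frac12,1]$, we may reflect the chain and then prefix $\mathsf R'$ or $\mathsf R''$, respectively. We denote this operation by $\mathsf R$. It preserves the value, and we use it to balance the signs so that the reference road stays bounded.

**3.2. Lemma.** *There is an absolute constant $H_1$ with the following property. Consider a chain of length less than $N$ with first cost term $u_0$ and a nonincreasing value $G$. Assume that the partial sums of its signs lie in $[-10,10]$, and that its shifts lie in $[-1,1]\cap q^{-1}\mathbb Z$ for a positive integer $q$. Let $Y\subset(-1,1)$ be an open set such that, for each $y\in Y$, some minimizer has all $|u_i|\le2$.*

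*Then there is a program (HP), with integer data bounded by $qH_1$, that has an edge of rate $\lambda$ for every negative slope $-\lambda$ of $G$ on $Y$.*

*Proof.* Place the chain on the nodes $g,\dots,N$, where $g\ge1$. Call $0,\dots,g$ and the ends of the elements *joints*. Consecutive joints are at most $5$ apart. Put $s_i=0$ at the joints and outside $[0,N]$.

Define integers $z_i$ by $\Delta^2z_i=-s_i$ and $z_i=0$ for $i\le0$. Then $|z_{i+1}-z_i|\le10$. Let $w_i$ be the mean of $z_i,\dots,z_{i+199}$, so that $|\Delta^2w_i|\le1/10$. Let $\tilde w$ interpolate $w$ linearly between the joints. Then $\Delta^2\tilde w_i$ vanishes off the joints and is at most $1/2$ in absolute value at the interior joints. The reference road $\bar x=16(z-\tilde w)$ therefore satisfies

$$\Delta^2\bar x_i=-16s_i\ \text{ off the joints},\qquad|\Delta^2\bar x_i|\le8\ \text{ at the interior joints}.$$

Moreover, $12000\,\bar x$ is integral and $|\bar x_i|\le M$ for an absolute integer constant $M$.

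Take $\alpha=\bar x_0$, $\beta=\bar x_N$, $\beta_1=2M+4$ and $\beta_2=16$. Put $c_i=\bar x_i$ for $i<g$ and $c_g=\bar x_g-5$. For $i>g$, put $c_i=\bar x_i\mp2$ if $\varphi_i=\pm u_i$, and $c_i=\bar x_i+e$ if $\varphi_i=|u_i-e|$.

Let $x=\bar x+u$ be feasible with $\Phi^2(x)\le5+y$. Then $u$ satisfies the constraints of the chain, and $u_g\le y$. Since $|u_i\pm2|\ge2\pm u_i$ and $|u_g+5|\ge5+u_g$,

$$\Phi^1(x)\ge G(u_g)+\text{const}\ge G(y)+\text{const}.$$

For $y\in Y$, extend a minimizer with $|u_i|\le2$ by zero to the left of $g$. Then $|\Delta^2u_i|\le8$, so $\bar x+u$ is feasible. It has $\Phi^2=5+y$ and gives equality above. Hence $V(5+y)=G(y)+\text{const}$ on $Y$. Multiplying all data by $12000q$ makes them integers and preserves the rates. □

**3.3. Theorem.** *For every integer $k\ge1$:*

(i) *$K(N,H_1)\ge2^k$ if $N\ge66k^2$;*

(ii) *$K(N,16^kH_1)\ge2^k$ if $N\ge38k$.*

*Proof.* For even $n\ge2$ and $0<e\le\frac12$, define a *stage*

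$$\Sigma=(\mathsf{AR})^n\,\mathsf S_e\,(\mathsf{BR})^{n-1}\,\mathsf B\,\mathsf T,\qquad\delta=2^{1-n}e,$$

where the operations are applied from right to left. A stage has length $14n+3$. It magnifies a displacement, shifts it, reduces it again, and folds it.

Let $G$ have slopes in $[0,1]$. So does $G_0=\mathsf TG$, and $G_j=\mathsf B^jG_0$ has slopes in $[0,\frac12]$ for $j\ge1$. Hence the operations up to $\mathsf S_e$ are admissible, and they give $y+G_n(2e-y)$. For $j\ge1$, a function $y+G_j(\eta-y)$ has slopes in $[\frac12,1]$, and $\mathsf{AR}$ turns it into $y+G_{j-1}(-\eta/2-y)+\eta/2$. After $n$ such steps we obtain

$$\Sigma G(y)=y/2+G\big(f(\delta-y)\big)+\text{const}.\tag{3.1}$$

The slopes again lie in $[0,1]$. If $0<y<2\delta$, the tabulated minimizers satisfy $|u_i|\le2^n\cdot2\delta\le2$ throughout the stage.

Consider the chain $\mathsf E\Sigma_1\cdots\Sigma_k\mathsf Z$, where $\Sigma_j$ has $\delta_j=16^{-j}$. Put $y_1=-y/3$ and $y_{j+1}=f(\delta_j-y_j)$. This recursion maps each of $(0,\delta_j)$ and $(\delta_j,2\delta_j)$ affinely onto an interval containing $(0,2\delta_{j+1})$. So each of the $2^k$ ways of assigning one of these two intervals to every $y_j$, $j\le k$, is realized on an open interval of $y\in(-1,0)$. On it all $|u_i|\le2$.

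By (3.1), the slope of the value on such an interval is $-p/3$. Here $p$ arises from $\frac12$ by the corresponding $k$-fold composition of

$$p\mapsto\tfrac12-\tfrac p2\qquad\text{and}\qquad p\mapsto\tfrac12+\tfrac p4 .$$

These injective maps send $(0,1)$ into disjoint subintervals of $(0,1)$. So the $2^k$ slopes are negative and distinct.

It remains to check the signs. Those of $\mathsf{AR}$ are $+++--$, those of $\mathsf{BR}$ are $++++-$, and each $\mathsf R$ reverses everything to its right. Hence consecutive copies cancel. The signs of a stage have sum $-2$ and partial sums in $[-2,5]$. A stage contains an odd number of reversals, so consecutive stages also cancel. All partial sums in the chain therefore lie in $[-10,10]$, and Lemma 3.2 applies.

For (i), take $n_j=4j$ and $e_j=\frac12$. The length is $28k^2+31k+6$. Here $q=2$, and we double the constant $H_1$ to absorb it. For (ii), take $n_j=2$ and $e_j=2\cdot16^{-j}$. The length is $31k+6$, and $q=16^k$. □

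## 4. The local structure of blocks

For a *block* $[a,b]$, define the polyhedral convex function

$$W_{ab}(y,y',\rho)=\min\Big\{\sum t_i:(x,t,\rho)\in P_{ab},\ x_a=y,\ x_b=y'\Big\},$$

with the value $+\infty$ if there is no such point.

A *cell* of a polyhedral convex function is a nonempty set of the form $\{W=f\}$, where $f$ is an affine minorant of the function $W$. The cells form a polyhedral complex. Each point $\zeta$ of the domain lies in the relative interior of exactly one cell $C(\zeta)$. We shall show that, for fixed $\rho$, each cell has few neighbours.

**4.1. Lemma.** *Let $n\ge2$, let $I_k,J_k$ be nonempty closed intervals, possibly unbounded or degenerate, and let $\theta_k\in\mathbb R$. Consider the system*

$$z_k\in I_k\quad(0\le k\le n),\qquad g_k(z):=z_{k+1}-z_{k-1}-\theta_kz_k\in J_k\quad(0<k<n).$$

*The projection of its solution set onto $(z_0,z_n)$ is defined by $n^{O(\log n)}$ linear inequalities.*

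*Proof.* For $a\le b$, let $\Pi_{ab}$ be the projection onto $(z_a,z_b)$ of the subsystem involving only $z_a,\dots,z_b$. Let $a<b$. Given $\mu$ supported in $(a,b)$, put

$$\nu_k=\mu_{k+1}-\mu_{k-1}+\theta_k\mu_k,\qquad a<k<b.$$

The interior variables then cancel in the valid inequality

$$\sum_{a<k<b}\big(\mu_kg_k(z)+\nu_kz_k\big)\le\sum_{a<k<b}\big(\sup\mu_kJ_k+\sup\nu_kI_k\big).\tag{4.1}$$

By Farkas' lemma, these inequalities and the bounds on $z_a,z_b$ define $\Pi_{ab}$. Every vector of a subspace is a sum of vectors of minimal nonempty support that agree with it in sign [13]. So we need only the pairs $(\mu,\nu)$ of minimal support.

Take such a pair. Let $h=\lfloor(a+b)/2\rfloor$, and let $s\le h<t$ be consecutive zeros of $\mu$ in $[a,b]$. Write $\mu=\mu^-+\mu^0+\mu^+$, with supports in $(a,s)$, $(s,t)$ and $(t,b)$. Then (4.1) is the sum of the corresponding inequalities for $[a,s]$, $[s,t]$, $[t,b]$ and of multiples of the bounds on $z_s,z_t$.

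We claim that there are few possibilities for $\mu^0$. Suppose $t>s+1$, and let $T=\{k\in(s,t):\nu_k\ne0\}$. Let $U$ be the space of all $\mu'$ supported in $(s,t)$ whose $\nu'$ vanishes on $(s,t)\setminus T$. Then $0\ne\mu^0\in U$ and $\dim U\ge|T|$. If $\dim U\ge2$, some nonzero $\mu'\in U$ has $\mu'_{t-1}=0$. The vector

$$\mu'+(\mu'_{s+1}/\mu_{s+1})\,\mu^-$$

then yields a pair whose support is strictly contained in that of $(\mu,\nu)$, a contradiction. Hence $\dim U=1$ and $|T|\le1$. Up to a positive factor, $\mu^0$ is therefore one of at most $2(t-s)$ vectors determined by $s$ and $t$.

Let $\Lambda_{st}\subset\mathbb R^2$ be defined by the inequalities (4.1) of these vectors, with $\Lambda_{s,s+1}=\mathbb R^2$. Writing $\circ$ for composition of relations, we have shown that

$$\Pi_{ab}=\bigcap_{a\le s\le h<t\le b}\Pi_{as}\circ\Lambda_{st}\circ\Pi_{tb}.$$

The composition of two planar polyhedra with $n_1$ and $n_2$ inequalities is a projection of a polyhedron in $\mathbb R^3$ with $n_1+n_2$ inequalities. By Euler's formula that polyhedron has $O(n_1+n_2+1)$ faces, so its projection needs $O(n_1+n_2+1)$ inequalities.

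Let $q(n)$ be the largest number of inequalities needed when $b-a\le n$. Then $q(0)\le4$ and

$$q(n)\le O(n^2)\big(q(\lfloor n/2\rfloor)+n\big),$$

which gives the assertion. □

**4.2. Lemma.** *There is $Q=N^{O(\log N)}$, independent of the data, with the following property. Let $b-a\ge2$ and let $w=W_{ab}(\cdot,\cdot,r)$ have a nonempty domain. Then the domain has at most $Q$ faces, and each cell of $w$ meets at most $Q$ cells.*

*Proof.* Let $\psi_i(\xi)=|\xi-c_i|$ on $[c_i-r,c_i+r]$, and $+\infty$ elsewhere. A feasible vector $x$ minimizes $\sum\psi_i(x_i)-\pi_1x_a-\pi_2x_b$ under the constraints of the block if and only if there are multipliers such that:

(a) $\sigma_i\in\partial\psi_i(x_i)$, $\tau_i$ is normal to $[-\beta_1,\beta_1]$ at $x_i-x_{i-1}$, and $m_i$ is normal to $[-\beta_2,\beta_2]$ at $\Delta^2x_i$;

(b) $\pi_1u_a+\pi_2u_b=\sum\sigma_iu_i+\sum\tau_i(u_i-u_{i-1})+\sum m_i\Delta^2u_i$ for all $u$.

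First fix $\pi$ and one set of multipliers. The minimizers are exactly the $x$ satisfying (a), which confines each $x_i$, $x_i-x_{i-1}$ and $\Delta^2x_i$ to an interval. Lemma 4.1 applies to the sequence

$$x_a,\ x_{a+1}-x_a,\ x_{a+1},\ \dots,\ x_b-x_{b-1},\ x_b,$$

with $\theta_k$ alternately $1$ and $0$. So each cell of $w$ is a polytope with $N^{O(\log N)}$ faces. The same argument applies to the domain.

Next fix $z$ in the domain and an $x$ attaining $w(z)$. Then $\partial w(z)$ is the set of $\pi$ for which (a) and (b) are solvable, and (a) confines each multiplier to an interval. Put $m_a=m_b=\sigma_a=\sigma_b=0$ and

$$q_a=\pi_1,\qquad q_i=m_i-m_{i-1}-\tau_i\quad(a<i\le b),\qquad q_{b+1}=-\pi_2.$$

Condition (b) becomes $q_{i+1}-q_i=-\sigma_i$ for $a\le i\le b$. Thus Lemma 4.1 applies to $q_a,m_a,q_{a+1},\dots,m_b,q_{b+1}$, and $\partial w(z)$ has $N^{O(\log N)}$ faces.

Distinct cells containing $z$ correspond to distinct faces of $\partial w(z)$. Two cells that meet share a vertex. Multiplying the two bounds completes the proof. □

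Long blocks will be needed only when all their curvature constraints are active.

**4.3. Lemma.** *For each block there is a partition of $\mathbb R^3$ into $N^{O(1)}$ relatively open convex regions with the following property. If $W_{ab}(\zeta)$ is attained at an $x$ with $|\Delta^2x_i|=\beta_2$ for all $a<i<b$, then $W_{ab}$ is finite and affine on the region containing $\zeta$.*

*Proof.* Such an $x$ has the form

$$x_i=\frac{(b-i)y+(i-a)y'+\beta_2n_i}{b-a},\qquad n_i\in\mathbb Z,\quad|n_i|\le N^3.$$

Take the arrangement of all planes $x_i-c_i\in\{0,\pm\rho\}$ and $x_i-x_{i-1}=\pm\beta_1$, for all $i$ and all possible values of $n_{i-1},n_i$. It has $N^{O(1)}$ relatively open regions.

Keep the $n_i$ of the given $x$ and move $(y,y',\rho)$ within the region of $\zeta$. The road remains feasible for the block and its cost is affine. This affine function majorizes the convex function $W_{ab}$ and equals it at the relatively interior point $\zeta$. So the two coincide on the region. □

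## 5. The upper bound

In this section the data are integers bounded by $H\ge1$. Then $\Phi^2\le\bar\rho:=(N+2)H$ on $F$, and $V\le N\bar\rho$. Put

$$L=\lceil\sqrt N\log N\rceil,\qquad D=6^{L+1}.$$

Call a quantity *moderate* if it is at most $N^{O(\sqrt N)}$, with an absolute implied constant. Both $D$ and $Q^{O(N/L+1)}$ are moderate.

Call a block *short* if $2\le b-a\le L$. For a short block, the domain of $W=W_{ab}$ is three-dimensional, contains no line, and has bounded sections at each $\rho$. On its domain $W$ is the maximum of its *pieces*, the affine functions that agree with it on an open set. We write $C^f$ for the cell of a piece $f$, and $C_r\subset\mathbb R^2$ for the section of a set $C$ at $\rho=r$. A nonempty section of a cell of $W$ is a cell of $W(\cdot,\cdot,r)$.

Let $\mathcal Z$ consist of $0$, $\bar\rho$, and the $\rho$-coordinates of the zero-dimensional cells of all short blocks. These cells are images of vertices of the $P_{ab}$. Hence

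$$|\mathcal Z|\le N^22^{7\min\{L,N\}}+2,$$

and the members of $\mathcal Z$ have denominators at most $D$.

Let $I$ be a bounded component of $\mathbb R\setminus\mathcal Z$. No cell has a vertex over $I$. So a cell with a point over $I$ has points over all of $\bar I$, and relatively interior points over each point of $I$. *Such a cell is therefore determined by its section at any one point of $I$.* The same holds for faces of the domain.

**5.1. Lemma.** *Let $f$ be a piece of $W$ for a short block, and let $\zeta=(y,y',\rho)\in\operatorname{dom}W$ with $\rho\in I$. Let $r$ be an endpoint of $I$ nearest to $\rho$. Put $d=|\rho-r|$, $C=C(\zeta)$ and $\gamma=W(\zeta)-f(\zeta)$.*

(i) *If $\gamma<1/(2D^3)$, then $C_r$ meets $C^f_r$.*

(ii) *If $C_r\subset C^f_r$, then $\gamma\le4ND^2d$.*

(iii) *If $\gamma<\min\{1,d\}/(2D^3)$, then $C_{\rho'}$ meets $C^f_{\rho'}$ for every $\rho'\in I$.*

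*Proof.* Each vertex of $C_\rho$ lies on a one-dimensional face of $C$ that extends over $\bar I$. Parametrize this face by its third coordinate, as $v(\cdot)$. For each $\rho'\in I$, the point $v(\rho')$ and its value $W(v(\rho'))$ come from a vertex of the section of $P_{ab}$ at $\rho'$. So (C) applies to $v$ and $W\circ v$, with parameter $\rho'$. It also applies to $f$, with parameters $x_a,x_b,\rho$.

Consequently $\gamma_v=(W-f)\circ v$ is a nonnegative affine function on $\bar I$. Its coefficients have a common denominator at most $D^2$, and its slope is at most $4ND^2$ in absolute value.

Since $W-f$ is affine on $C$, the number $\gamma$ is a convex combination of the numbers $\gamma_v(\rho)$. In (ii) all $\gamma_v(r)$ vanish, which gives the bound.

For (i) and (iii), choose $v$ with $\gamma_v(\rho)\le\gamma$. Since $2\rho-r\in\bar I$ and $\gamma_v\ge0$ there,

$$0\le\gamma_v(r)\le2\gamma_v(\rho)<D^{-3}.$$

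But $\gamma_v(r)$ has denominator at most $D^3$, so it is zero. This proves (i). In (iii) the slope of $\gamma_v$ is then at most $\gamma/d<D^{-2}$ in absolute value, so it is zero too. Thus $v(\rho')\in C^f$ throughout $I$. □

**5.2. Theorem.** *A program (HP) with integer data bounded by $H$ has at most $H\,N^{O(\sqrt N)}$ edges.*

*Proof.* Choose an interior point $\rho$ of each edge and call it a *sample*. By Lemma 2.2 and the bound on $|\mathcal Z|$, we can arrange that

$$d(\rho):=\operatorname{dist}(\rho,\mathcal Z)\ge2^{-O(N)}.$$

Attach to each sample its rate $\lambda$ and a road $x$ attaining $V(\rho)$. For two samples put

$$\Gamma(\rho,\rho^0)=V(\rho)-V(\rho^0)+\lambda^0(\rho-\rho^0).$$

This is positive for distinct samples, and

$$\Gamma(\rho,\rho^0)+\Gamma(\rho^0,\rho)=|\rho-\rho^0|\,|\lambda-\lambda^0|.$$

The *spread* of a set of samples is the largest value of this product on the set. Cutting the range of $\rho$ into $n$ equal parts divides the spread by at least $n$. We shall subdivide the samples into classes until $\Gamma$ vanishes on each class.

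*Step 1: cutting the road.* Call a node *free* if it is $0$ or $N$, or if $|\Delta^2x_i|<\beta_2$. For every multiple of $L$ in $[0,N]$, select the nearest free node on each side, allowing the multiple itself. Let $S$ consist of these nodes and $0,N$. Then $|S|=O(N/L+1)$.

A block between consecutive nodes of $S$ that is longer than $L$ has a multiple of $L$ in its interior, and hence no free interior node. So each block is short or is covered by Lemma 4.3.

Put two samples in one class if they have the same

- component $I$ of $\mathbb R\setminus\mathcal Z$ and nearest endpoint $r$;
- power of two $d^*$ with $d^*\le\min\{1,d(\rho)\}<2d^*$;
- value of $\lfloor\log_2\lambda\rfloor$;
- set $S$;
- region of Lemma 4.3 for $(x_a,x_b,\rho)$, in each block that is not short;
- signs of $x_s-c_s$ and $x_s-c_s\pm\rho$, at each interior node $s\in S$.

The number of classes is moderate, by Lemma 2.2. Within a class the rates differ by at most the smallest of them. Hence the spread is at most the decrease of $V$ across the class, which is at most $N\bar\rho$. Subdividing, we obtain $H$ times a moderate number of classes, each of spread less than $1/(8D^3)$.

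*Step 2: decomposing $\Gamma$.* The pair $(x,\rho)$ of a sample minimizes $\Phi^1(x')+\lambda\rho'$ subject to $x'\in F$ and $\Phi^2(x')\le\rho'$. By convexity, it still does so when the inactive curvature constraints at the nodes of $S$ are deleted.

Minimize out the variables outside $S$. What remains of $\Phi^1$ is a sum $\Psi$ of polyhedral *terms*. These are the functions $W_{ab}(x_a,x_b,\rho)$ of the blocks and, for interior $s\in S$, the functions $|x_s-c_s|$ restricted to $|x_s-c_s|\le\rho$. Each sample minimizes $\Psi+\lambda\rho'$ for its own $\lambda$, and there $\Psi=V(\rho)$.

Let $\rho^0$ be a sample in a class. The subdifferential sum and chain rules for polyhedral functions need no constraint qualification [14, Theorems 23.8, 23.9]. They give subgradients $\pi$ of the terms at this sample such that, for every $\rho$ in the class,

$$\Gamma(\rho,\rho^0)=\sum_{\text{terms }W}\big[W(\zeta)-W(\zeta^0)-\langle\pi,\zeta-\zeta^0\rangle\big].\tag{5.1}$$

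Here $\zeta$ and $\zeta^0$ are the arguments of the term at the two samples. Each bracket is nonnegative. It vanishes if $\zeta$ and $\zeta^0$ lie in a relatively open convex set on which the term is finite and affine. By Step 1, only the short blocks contribute.

For a short block, $\pi$ is a convex combination of gradients of pieces active at $\zeta^0$, plus a normal $\mathbf n$ to the domain at $\zeta^0$. By Carathéodory's theorem, its bracket equals

$$\sum_{l=1}^4\omega_l\,(W-f_l)(\zeta)+\langle\mathbf n,\zeta^0-\zeta\rangle,\tag{5.2}$$

where the $f_l$ are active at $\zeta^0$, $\omega_l\ge0$, $\sum\omega_l=1$ and $\omega_1\ge\frac14$. All summands are nonnegative. So the piece $f=f_1$, which does not depend on $\rho$, satisfies

$$(W-f)(\zeta)\le4\,\Gamma(\rho,\rho^0)\quad\text{throughout the class}.\tag{5.3}$$

*Step 3: reducing the spread to the scale $d^*$.* Plain subdivision would cost too much here, since $d^*$ may be exponentially small. Fix $\rho^0$ in a class. By (5.3) and Lemma 5.1(i), in each short block $C(\zeta)_r$ meets the fixed cell $C^f_r$. By Lemma 4.2 there are at most $Q$ possibilities for $C(\zeta)_r$.

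There are also at most $Q$ possibilities for the smallest face of $\operatorname{dom}W$ containing $\zeta$, because that face is determined by its section at $\rho^0$. Subdivide according to these two objects in all short blocks. This costs the moderate factor $Q^{2|S|}$.

Now apply Step 2 to any two samples $\rho^0,\rho$ of a new class. The normal term in (5.2) vanishes, because $\zeta$ and $\zeta^0$ have the same smallest face. Moreover,

$$C^{f_l}_r\supset C(\zeta^0)_r=C(\zeta)_r\quad\text{for every }l.$$

Lemma 5.1(ii) and (5.1) give $\Gamma(\rho,\rho^0)\le4N^2D^2d(\rho)$. If $d^*<1$, the spread is therefore at most $16N^2D^2d^*$. If $d^*=1$, this bound already holds by Step 1. A further moderate subdivision makes every spread less than $d^*/(8D^3)$.

*Step 4: identifying the cells.* Fix a new $\rho^0$ in each class, with its pieces $f$. By (5.3) and Lemma 5.1(iii), $C(\zeta)_{\rho^0}$ meets $C^f_{\rho^0}$. So in each short block there are at most $Q$ possibilities for this section, and hence for $C(\zeta)$ itself. Subdivide according to these cells, at the moderate cost $Q^{|S|}$.

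Within a resulting class every bracket in (5.1) vanishes. Thus $\Gamma=0$, and the class contains only one sample. The number of classes is $H$ times a moderate number. □

We can now state the main result.

**5.3. Theorem.** *There are absolute positive constants $\kappa_1,\kappa_2,N_0,H_0$ such that (1.1) holds for all $N\ge N_0$ and $H\ge H_0$. In particular, uniformly for $H_0\le H\le2^{\sqrt N}$,*

$$K(N,H)=\exp\big(N^{1/2+o(1)}\big).$$

*Proof.* The upper bounds are Lemma 2.2 and Theorem 5.2. For the lower bound, apply Theorem 3.3(i) with $k=\lfloor\sqrt{N/66}\rfloor$, and Theorem 3.3(ii) with

$$k=\big\lfloor\min\{N/38,\ \log_{16}(H/H_1)\}\big\rfloor.$$

Then take the geometric mean of the two estimates. □

## 6. Applications

Dichotomic search [1] finds a frontier with $K$ edges by solving $O(K+1)$ linear programs. For integer data bounded by $H$, the whole frontier of (HP) is thus obtained from $H\,N^{O(\sqrt N)}$ linear programs. By Theorem 3.3(i), no method can list it in time polynomial in $N$ and $H$.

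Since (HP) is polyhedral, each efficient road is properly efficient [7, 11]. Define its *proper efficiency constant* as the least bound, over all feasible alternatives, on the ratio of a gain in one objective to the accompanying loss in the other [5]. The curvature constraints change the worst-case size of this constant from linear to exponential.

**6.1. Corollary.** (i) *Without curvature constraints, and for $N\ge4$, every efficient road has proper efficiency constant at most $N-3$.*

(ii) *For $n\ge1$ and $N\ge9n+10$, some program (HP) with integer data bounded by $H_1$ has an efficient road with proper efficiency constant at least $12\cdot2^n$.*

*Proof.* (i) By Theorem 2.3, the road minimizes $\Phi^1+\lambda\Phi^2$ for some $1\le\lambda\le N-3$. The two ratios are then bounded by $\lambda$ and $1/\lambda$.

(ii) The operation $\mathsf S_0\mathsf R\mathsf B$ has length $9$ and signs $+++---$. It sends a slope $p\in[0,1]$ to $(1+p)/2$. Hence the chain $\mathsf E\mathsf B(\mathsf S_0\mathsf R\mathsf B)^n\mathsf Z$, of length $9n+9$, has an affine value with slope $-2^{-n}/12$. Its tabulated minimizers satisfy $|u_i|\le|y|$, and the partial sums of its signs lie in $[-10,10]$. Lemma 3.2 gives an edge of rate $2^{-n}/12$. Comparing two efficient roads over this edge proves the claim. □

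**6.2. Example.** The numerical example of [11] has $N=6$, $c=(2,0,0,1,3)$, $\alpha=1$, $\beta=1.5$, $\beta_1=0.1$, and no curvature constraints. By Theorem 2.3, the ratios $w_2/w_1=1,2,3$ produce all efficient roads, and they would do so for any other terrain on this grid.

Here the feasible roads are $x_i=1+0.1\,i-v_i$ with $0\le v_1\le\dots\le v_5\le0.1$. For them,

$$\Phi^1=5.3+v_1-v_2-v_3-v_4+v_5,\qquad\Phi^2=1.5+v_5.$$

Hence the frontier has the single edge $[1.5,1.6]$, of rate $2$. The road $(1.1,1.1,1.2,1.3,1.4)$, found in [11] with equal weights, lies at its right end.
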